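# SHARP MINIMAX BOUNDS FOR NOISE-FREE WAVELET ESTIMATION UNDER KNOWN NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet estimator is called noise-free if, with probability tending to one uniformly over all signals, no estimated coefficient exceeds the true one in modulus. We study the least maximal risk of such estimators over Besov balls of smoothness $\nu>1/4+2/p$, for i.i.d. noise of known law with a stretched exponential moment. For three classes of noise, which include the normal, double exponential and shifted exponential laws, we find this risk up to a factor $1+o(1)$. It is the ideal risk at a logarithmically inflated noise level, with the variance replaced by $\tau=\max\{\iota,(\iota+v)/4\}$. Here $\iota$ is the inverse Fisher information, and $v$ is a one-sided variance bound which also involves the mother wavelet. Within these classes, Fisher efficiency is therefore compatible with the noise-free property exactly when $v\le3\iota$. For shifted exponential noise and the Haar basis, $\tau$ is one eighth of the variance, and on Hölder balls the noise-free property costs a power of the sample size.

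## 1. Introduction

Consider the observations

$$y_i=f_i+\epsilon_i,\qquad i=1,\dots,n=2^J. \tag{1}$$

The errors are i.i.d. with a known law $F$, mean zero and variance $\sigma^2>0$, and $E\exp(|\epsilon|^\gamma)<\infty$ for some $\gamma>0$. Let $(\psi_I)$, $I=(j,k)$, be an orthonormal wavelet basis of $\mathbb R^n$, and put $\theta_I=\langle f,\psi_I\rangle$. A sequence of possibly randomized estimators is **noise-free** if

$$\inf_{f\in\mathbb R^n}P_f\{|\hat\theta_I|\le|\theta_I|\ \ \forall I\}\to1. \tag{2}$$

On this event the estimate is at least as smooth as $f$ in every Besov and Triebel sequence norm. Donoho (1995) introduced the property and proved it for soft thresholding in Gaussian noise. Wu (1999) considered tails of the form

$$P(\epsilon>x)=Kx^{\alpha_0}e^{-Ax^\beta}\quad\text{for large }x. \tag{3}$$

He proposed thresholds designed to give (2), together with a risk within a factor $(\log n)^{2/\beta}$ of the ideal risk of [9]. In his Section 5.3 he left open how this risk is related to the minimax risk.

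Thresholding under non-Gaussian noise has been analyzed by Neumann and Spokoiny (1995), Delyon and Juditsky (1996), and Averkamp and Houdré (2003, 2005). Given enough moments, it performs on Besov balls essentially as it does in Gaussian noise of the same variance. Other methods can do much better. For exponential noise, the squared error on a Hölder ball can be of order $n^{-2\nu/(\nu+1)}$; see Jirak, Meister and Reiß (2014).

This paper determines how much of that gain is available to a noise-free estimator. Donoho's optimality theorem for soft thresholding under the constraint concerns deterministic noise, and we know of no earlier sharp lower bound under (2) for non-Gaussian errors.

Level $j$ of the basis has $2^j$ elements, and the constant vector forms level $-1$. With $m_j=n2^{-j}$, we assume the following.

- **(W1)** $\|\psi_I\|_\infty\le Cm_j^{-1/2}$, the support of $\psi_I$ has at most $Sm_j$ points, and each level splits into at most $S$ classes within which the supports are disjoint.
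- **(W2)** $\omega_I:=\sum_i\psi_I(i)_+^2\to\omega$ uniformly as $j\to\infty$ and $J-j\to\infty$.

These conditions hold for the Haar and periodized Daubechies bases, with $\omega=\int\psi_+^2$; see the estimates in the proof of [2, Theorem 3.2]. Put $\omega^*=\max(\omega,1-\omega)$. For Haar, $\omega^*=1/2$.

The risk is measured on the Besov ball

$$\Theta=\Big\{\theta:\big\|\big(2^{j(\nu+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_j\big\|_q\le C_0\sqrt n\Big\},\qquad 1\le p,q\le\infty,\quad \nu>\tfrac14+\tfrac2p. \tag{4}$$

Let $N=(n/\log n)^{1/(2\nu+1)}$ and $L=\log N$, and define

$$\mathcal M(\hat\theta)=\sup_\Theta E\|\hat\theta-\theta\|_2^2,\qquad R_n(\lambda)=\sup_\Theta\sum_I\min(\theta_I^2,\lambda^2),\qquad R_n^*(\tau)=R_n\big(\sqrt{2\tau L}\big).$$

Thus $R_n(\lambda)$ is the largest ideal risk at noise level $\lambda$. Note that $R_n^*(\tau)\le R_n^*(c\tau)\le cR_n^*(\tau)$ for $c\ge1$.

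Let $\Phi$ be the set of $C^2$ functions $\phi$ with $E\phi(\epsilon)=0$ and with $\phi''$ polynomially bounded. The noise enters through three numbers:

$$\begin{aligned}
\iota&=\inf\{E\phi(\epsilon)^2:\ \phi\in\Phi,\ E\phi'(\epsilon)=1\},\\
v_+&=\inf\{E\phi(\epsilon)^2:\ \phi\in\Phi,\ E\phi(\epsilon+b)\le b\ \ \forall b\in\mathbb R\},\\
v_-&=\inf\{E\phi(\epsilon)^2:\ \phi\in\Phi,\ E\phi(\epsilon+b)\ge b\ \ \forall b\in\mathbb R\}.
\end{aligned}$$

The first is the reciprocal of the Fisher information [10]. Either one-sided constraint forces $E\phi'(\epsilon)=1$, and $\phi(x)=x$ satisfies both. Hence $\iota\le v_\pm\le\sigma^2$. Set

$$v=\omega^*\max(v_+,v_-)+(1-\omega^*)\min(v_+,v_-),\qquad \tau=\max\Big\{\iota,\ \frac{\iota+v}{4}\Big\}. \tag{5}$$

The upper bound needs no further assumption on $F$.

**Theorem 1.** *For each $\tau'>\tau$ there is a noise-free sequence of randomized estimators such that, for every ball (4),*
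$$\mathcal M(\hat\theta)\le(1+o(1))R_n^*(\tau').$$

The estimator does not depend on the ball. The main result is that $\tau$ cannot be lowered for the following classes of noise. When $F$ has a density $g$, we write $s=-g'/g$.

**Theorem 2.** *Assume one of the following.*

*(a) $F$ has a positive $C^2$ density, and $\sup_{|b|\le K}(g+|g'|+|g''|)(\cdot-b)/g\in L^3(F)$ for every $K$.*

*(b) $F$ has an absolutely continuous density, $E|s(\epsilon)|^r<\infty$ for some $r>2$, and $v\le3\iota$. The last condition holds if $\sigma^2\le3\iota$.*

*(c) $\epsilon=X-EX$, where $X\ge0$ is infinitely divisible and $P(X\le x)\asymp x^\kappa$ on $(0,1]$ for some $\kappa\in[0,2]$.*

*Then $\tau>0$, and every noise-free sequence satisfies*
$$\mathcal M(\hat\theta)\ge(1-o(1))R_n^*(\tau).$$

In these cases $R_n^*(\tau)$ is therefore the asymptotic minimax risk among noise-free estimators. Case (a) contains every positive $C^2$ density whose two tails have the form (3). Cases (b) and (c) give the following values.

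| Noise, centered | $\tau$ |
|---|---|
| normal | $\sigma^2$ |
| double exponential | $\sigma^2/2$ |
| gamma of shape $k\ge3$ | $(1-2/k)\sigma^2$ |
| exponential; gamma of shape $\le2$; Weibull of shape $\le1$; Poisson | $\omega^*\sigma^2/4$ |

The Fisher information is infinite in the last row. That row rests on a bound which requires no density.

**Theorem 3.** *Let $G$ be a probability law with all moments finite and mean $b_G\ne0$. Suppose that $\chi^2(F*G,F)<\infty$. Then every noise-free sequence satisfies*
$$\mathcal M(\hat\theta)\ge(1-o(1))\,R_n^*\Big(\frac{\omega^*b_G^2}{4\chi^2(F*G,F)}\Big).$$

The hypothesis holds for every noise that is bounded below and satisfies (3): take $G$ uniform on a unit interval far to the right. Combining the three theorems with Lemma 4 below gives the correct logarithmic factor.

**Corollary 1.** *Under the assumptions of Theorem 2 or Theorem 3, the least order of $\mathcal M(\hat\theta)/R_n(\sigma)$ among noise-free sequences is $(\log n)^{2\nu/(2\nu+1)}$.*

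The exponent does not involve $\beta$. In particular, for such noise with $\beta>2+1/\nu$, no estimator has both of the properties asserted in Theorems 3 and 4 of [21].

The two terms of $\tau$ come from two ways of cancelling a coefficient. Subtracting a multiple of $\psi_I$ leads to $\iota$. Scattering rare spikes over the support of $\psi_I$ can be statistically cheaper, but it takes the signal outside $\Theta$. The spikes therefore matter only if they escape detection altogether. This is the sparse detection problem of Ingster (1997) and Donoho and Jin (2004), and it produces the factor $1/4$.

The ratio $b_G^2/\chi^2$ is a case of the variance bound of Kiefer (1952). Our duality argument is a one-sided relative of those of Barankin (1949) and Le Cam [14]. The principle that validity on a large class limits performance on a small one is familiar from confidence intervals; see Low (1997).

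Section 2 studies $v_\pm$. Sections 3 and 4 prove the lower and upper bounds. Section 5 discusses examples and limitations, and two lemmas are proved in the appendix.

## 2. One-Sided Variance Bounds

### 2.1. Nearly optimal functions

Write $w_\pm=v_\pm-\iota$ and $w=v-\iota$. A function inside an expectation is evaluated at $\epsilon$ unless another argument is shown.

**Lemma 1.** *Let $\bar\iota>\iota$ and $\bar w>w$. There are $a,h_+,h_-\in\Phi$ with $Ea'=1$, $Eh_\pm'=0$ and*
$$\pm\{E(a+h_\pm)(\epsilon+b)-b\}\le0\quad\forall b, \tag{6}$$
*such that, for $\omega'\in\{\omega,1-\omega\}$ and $(x,z)\ne(0,0)$,*
$$\omega'E(xa+zh_+)^2+(1-\omega')E(xa+zh_-)^2<\bar\iota x^2+\bar wz^2. \tag{7}$$

*Proof.* Let $a$ and $a+h_\pm$ run through minimizing sequences for $\iota$ and $v_\pm$. Since $E(a+zh_\pm)^2\ge\iota$ for all $z$, we have $(Eah_\pm)^2\le(Ea^2-\iota)Eh_\pm^2\to0$. Hence $Eh_\pm^2\to w_\pm$. The form on the left of (7) therefore converges to a form bounded by $\iota x^2+wz^2$. □

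**Lemma 2.** *In case (c), $\iota=v_+=0$ and $v_-=\sigma^2$. Moreover, some $G$ as in Theorem 3 has $b_G^2/\chi^2(F*G,F)=\sigma^2$.*

*Proof.* The size-biased version of a nonnegative infinitely divisible $X$ has the law of $X+X'$, with $X'\ge0$ independent of $X$ [20, Chapter III]. Let $G$ be the law of $X'$. It has all moments, and $F*G$ has density $X/EX$ with respect to $F$. Thus $b_G=\sigma^2/EX$ and $\chi^2=\sigma^2/(EX)^2$.

If $\phi$ is admissible for $v_-$, then $b_G\le E\phi(\epsilon+X')=E[\epsilon\phi]/EX$. The Cauchy–Schwarz inequality gives $E\phi^2\ge\sigma^2$.

For $v_+$, consider the convex function $k(x)=\sum_{l=1}^K2^{l(2+\kappa)}(2^{-l}-x)_+^3$. The assumption on $P(X\le x)$ gives
$$-Ek'(X)\ge cK,\qquad Ek(X)^2\le C\sum_{l\le l'\le K}2^{l(\kappa-1)-l'}\le CK.$$
The function $\phi(\epsilon)=\{k(X)-Ek(X)\}/Ek'(X)$ is concave, with $E\phi=0$ and $E\phi'=1$. It is therefore admissible for $v_+$, and $E\phi^2\le C/K$. Let $K\to\infty$. □

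### 2.2. Duality

For a finite positive measure $\mu$ with $F*\mu\ll F$, put
$$u_\mu=\frac{d(F*\mu)}{dF}-\mu(\mathbb R).$$
Adding to $\epsilon$ an independent variable of law $(1-\eta\mu(\mathbb R))\delta_0+\eta\mu$ produces the density $1+\eta u_\mu$ with respect to $F$. The next lemma, proved in the appendix, shows that such perturbations account for all of $w_\pm$.

**Lemma 3.** *In case (a), for each $\delta>0$ there are finite positive measures $\mu_\pm$ of compact support such that*
$$Eu_{\mu_\pm}^2\le w_\pm+\delta,\qquad|Eu_{\mu_\pm}s|\le\delta,\qquad\Big|\int b\,d\mu_\pm\pm w_\pm\Big|\le\delta.$$

## 3. Risk Bounds from Below

We first locate the levels that carry the ideal risk.

**Lemma 4.** *Let $\lambda$ lie between a positive constant and $\log n$, and put $N_\lambda=(n/\lambda^2)^{1/(2\nu+1)}$. Then $R_n(\lambda)\asymp\lambda^2N_\lambda$, and for $\theta\in\Theta$,*
$$\sum_k\min(\theta_{jk}^2,\lambda^2)\le C\lambda^2N_\lambda2^{-c|j-\log_2N_\lambda|}.$$

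*Proof.* Let $p'=\min(p,2)$. Use $\min(\theta^2,\lambda^2)\le\lambda^{2-p'}|\theta|^{p'}$ and Hölder's inequality. The sum is at most
$$C\lambda^22^j\min\{1,(N_\lambda/2^j)^{p'(\nu+1/2)}\},$$
and $p'(\nu+1/2)>1$. For the lower estimate, fill one level having $2^j\asymp N_\lambda$ with a small multiple of $\lambda$. □

Let $\mu_\pm$ be finite positive measures with all moments and with $u_\pm:=u_{\mu_\pm}\in L^2(F)$. Define
$$d=-\omega\int b\,d\mu_++(1-\omega)\int b\,d\mu_-,\qquad\alpha=1-d,$$
$$Q_0=\omega Eu_+^2+(1-\omega)Eu_-^2,\qquad Q_1=\omega E(u_+-\alpha s)^2+(1-\omega)E(u_-+\alpha s)^2.$$
We consider three situations:

- **(i)** $\alpha=0$. No density is assumed, and $\alpha s$ means zero.
- **(ii)** $0<\alpha<1$, assumption (a) holds, and $\mu_\pm$ have compact support.
- **(iii)** $\mu_\pm=0$, so $\alpha=1$, and $F$ has an absolutely continuous density with $E|s|^r<\infty$ for some $r>2$.

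In (i) and (ii) we have $Q_0>0$, because $d>0$ and $\int b\,d\mu_\pm=E\epsilon u_\pm$. Put
$$\tau_0=\frac1{2(Q_0+Q_1)}\ \text{ in (i) and (ii)},\qquad\tau_0=\frac1{Q_1}=\iota\ \text{ in (iii)}.$$

Given $I$ and $x\ge0$, let $\eta_i=x|\psi_I(i)|$. Let $\xi$ be independent of $\epsilon$, with independent coordinates
$$\xi_i\sim(1-\eta_i\mu_\pm(\mathbb R))\delta_0+\eta_i\mu_\pm,\qquad\pm=\operatorname{sgn}\psi_I(i). \tag{8}$$
Denote by $P_I$, $P_I'$ and $P_I''$ the laws, on the support of $\psi_I$, of
$$\epsilon,\qquad\epsilon-\alpha x\psi_I,\qquad\epsilon-\alpha x\psi_I+\xi.$$
Likelihood ratios refer to absolutely continuous parts. The following lemma is proved in the appendix.

**Lemma 5.** *Fix $\tau',\delta>0$. In each of (i)–(iii), uniformly for $2^j\asymp N$ and $x^2\le(2\tau'+o(1))L$,*
$$\chi^2(P_I'',P_I')\le N^{2Q_0\tau'+o(1)},\qquad P_I\{dP_I''/dP_I\ge N^{-Q_1\tau'-\delta}\}\to1.$$

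**Theorem 4.** *In each of (i)–(iii), every noise-free sequence satisfies $\mathcal M(\hat\theta)\ge(1-o(1))R_n^*(\tau_0)$. The same holds with $\omega$ and $1-\omega$ exchanged in the definitions.*

*Proof.* The last assertion follows on replacing every $\psi_I$ by $-\psi_I$.

Fix $0<\tau'<\tau_0$ and $\varepsilon>0$, and let $\lambda^2=2\tau'L$. The ball is closed under sign changes and under shrinking of coordinates. By Lemma 4 there are a constant $K$ and $\theta^0\in\Theta$ with
$$0\le\theta_I^0\le\lambda,\qquad\|\theta^0\|_2^2\ge(1-\varepsilon)R_n(\lambda),$$
such that $\theta^0$ is supported on $\mathcal A=\{I:|j-\log_2N|\le K\}$. The set $\mathcal A$ has $O(N)$ elements. It is a union of boundedly many classes, within each of which the supports are disjoint.

Define $d_I$ like $d$, with $\omega_I$ in place of $\omega$, and put
$$x_I=\theta_I^0/(\alpha+d_I)=(1+o(1))\theta_I^0.$$

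*A prior on the ball.* Under $\Pi_0$, start from $\theta^0$ and *move* each $I\in\mathcal A$ independently with probability $1/L$. Moving $I$ means subtracting $\alpha x_I\psi_I$ from the signal. For large $n$ we have $0\le\alpha x_I\le2\theta_I^0$, so $\Pi_0$ is carried by $\Theta$. We shall show that
$$\#\{I\in\mathcal A:|\hat\theta_I|>1\}=o_P(N)\quad\text{under }\Pi_0. \tag{9}$$
Only $o_P(N)$ indices are moved. Thus (9) bounds the loss below by
$$\sum_I(\theta_I^0-1)_+^2-o_P(N)\lambda^2=\|\theta^0\|_2^2-o_P(NL).$$
Since $R_n(\lambda)\asymp NL$, the theorem then follows by letting $\varepsilon\downarrow0$ and $\tau'\uparrow\tau_0$. It suffices to prove (9) for one class $\mathcal B$ with disjoint supports.

*A prior that cannot be distinguished from the first.* Let $\rho=N^{Q_1\tau_0-1}\le1$. Under $\Pi_1$, first draw from $\Pi_0$. Then *spike* each moved $I\in\mathcal B$ independently with probability $\rho$, by adding to the signal the vector (8) with $x=x_I$.

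Condition on the moves outside $\mathcal B$ and on the estimator's randomization. Subtract these moves and the starting signal from the data. The data on the supports of the $\psi_I$, $I\in\mathcal B$, then form independent blocks, and the remaining data are independent pure noise. Under the two priors the block laws are
$$P_I^0=(1-L^{-1})P_I+L^{-1}P_I',\qquad P_I^1=P_I^0+\rho L^{-1}(P_I''-P_I').$$
In (iii) these are equal. In (i) and (ii) we have $\rho^2=N^{-1-2Q_0\tau_0}$, so Lemma 5 gives
$$\sum_{I\in\mathcal B}\chi^2(P_I^1,P_I^0)\le\frac{\rho^2}{L}\sum_{I\in\mathcal B}\chi^2(P_I'',P_I')\le N^{-2Q_0(\tau_0-\tau')+o(1)}\to0.$$
The total variation distance between the two laws of the data therefore tends to zero. We may prove (9) for $\mathcal B$ under $\Pi_1$.

*Almost every coefficient may be close to zero.* Call $I\in\mathcal B$ *empty* if it is spiked and $|\theta_I|\le1$. Since $E\langle\xi,\psi_I\rangle=-x_Id_I$, a spiked coefficient equals $\sum_i\psi_I(i)(\xi_i-E\xi_i)$. For even $l$, Rosenthal's inequality [19] bounds its $l$th moment by
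$$C_l\Big(\sum_i\psi_I(i)^2\eta_i\Big)^{l/2}+C_l\sum_i|\psi_I(i)|^l\eta_i\le N^{-l\nu/2+o(1)}.$$
A spiked index thus fails to be empty with probability at most $N^{-3}$ for large $n$.

Let $\tilde P_I\le P_I''$ be the part of $P_I''$ arising from $|\theta_I|\le1$. The posterior probability that $I$ is empty is $q_I=\rho L^{-1}\,d\tilde P_I/dP_I^1$. By Markov's inequality, with $P_I$-probability tending to one,
$$dP_I^1/dP_I\le L,\qquad d(P_I''-\tilde P_I)/dP_I\le N^{-2}.$$
Together with Lemma 5 for a small $\delta$, this gives
$$q_I\ge\rho L^{-2}\big(N^{-Q_1\tau'-\delta}-N^{-2}\big)\ge N^{c-1},\qquad c=Q_1(\tau_0-\tau')/2.$$
These estimates are uniform in $I$, and $P_I^1$ is within $1/L$ of $P_I$ in total variation. Hence, under $\Pi_1$, we have $q_I\ge N^{c-1}$ for all but $o_P(N)$ indices of $\mathcal B$.

Given the data, the events "$I$ is empty" are independent. An empty index with $|\hat\theta_I|>1$ violates the event in (2). The posterior probability of that event is therefore at most
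$$\exp\big(-N^{c-1}\#\{I\in\mathcal B:|\hat\theta_I|>1,\ q_I\ge N^{c-1}\}\big).$$
By (2), its expectation under $\Pi_1$ tends to one. The count in the exponent is thus $o_P(N)$, which proves (9). □

**Proof of Theorem 3.** By reflection, assume $b_G>0$. Use the version of Theorem 4 that gives weight $\omega^*$ to $\mu_-$. Take $\mu_+=0$ and $\mu_-=G/(\omega^*b_G)$. Then $\alpha=0$ and $Q_0=Q_1=\chi^2(F*G,F)/(\omega^*b_G^2)$. □

**Proof of Theorem 2.** In case (c), Lemma 2 gives $\tau=\omega^*\sigma^2/4$, and Theorem 3 applies. In case (b), $\tau=\iota>0$, and we use situation (iii).

In case (a), situation (iii) again gives the bound with $\iota>0$. It remains to obtain $(\iota+v)/4$ when $w>0$. Exchanging the weights if necessary, assume $w=\omega w_++(1-\omega)w_-$. Put $c=1/(w+2\iota)$ and multiply the measures of Lemma 3 by $c$. As $\delta\downarrow0$,
$$\alpha\to2\iota c\in(0,1),\qquad\limsup Q_0\le c^2w,\qquad\limsup Q_1\le c^2w+4\iota c^2.$$
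Situation (ii) applies, and $\liminf\tau_0\ge1/(4c)=(\iota+v)/4$. □

## 4. Risk Bounds from Above

### 4.1. The estimator

Fix $\tau'>\tau$. Choose $\bar\iota>\iota$ and $\bar w>w$ with $\max\{\bar\iota,(\bar w+2\bar\iota)/4\}<\tau'$, and take $a,h_\pm$ from Lemma 1. Let
$$T=(\log n)^{2/\gamma},\qquad\Lambda=T\log n.$$
For a signed index $e=(I,\pm)$, write $\psi_e=\pm\psi_I$, $\theta_e=\pm\theta_I$ and $Y_e=\langle y,\psi_e\rangle$. We construct lower confidence bounds $\ell_e\in[Y_e-\Lambda,Y_e+\Lambda]$ for $\theta_e$ and set
$$\hat\theta_I=(\ell_{I,+})_+-(\ell_{I,-})_+.$$
If both bounds for $I$ are valid, then $\hat\theta_I$ lies between $0$ and $\theta_I$. The default choice is $\ell_e=Y_e-\Lambda$, which gives soft thresholding.

For a level $j$, write $M=2^j$ and $m=n/M$. Call the level *active* if $\min(M,m/\sqrt M)\ge\exp\sqrt{\log n}$. Inactive levels use the default. At an active level, put
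$$\lambda_j^2=2\tau'\log M,\qquad t^2=\frac{\log M}{2\bar w+4\bar\iota},\qquad H=M^{1/2+\delta}e^{t^2\bar w/2}.$$
Here $\delta\in(0,1)$ is fixed so small that
$$t\lambda_j\ge(\tfrac12+2\delta)\log M,\qquad\lambda_j^2\ge2\bar\iota(1+2\delta)\log M. \tag{10}$$

Draw a pilot set $\mathcal P$ containing each site independently with probability $(\log n)^{-3}$. A prime on a sum, product or maximum restricts it to $i\notin\mathcal P$. Each active level is treated in three steps, with $e$ running over its $2M$ signed indices.

**Step 1.** Let $\tilde f$ be the projection of $(\log n)^3y1_{\mathcal P}$ on the levels up to $j$. Put $r_i=y_i-\tilde f_i$ and $X_{ei}=\psi_e(i)h_{\operatorname{sgn}\psi_e(i)}(r_i)$. Compute
$$A_e=\langle\tilde f,\psi_e\rangle+\sum_{i\in\mathcal P}\psi_e(i)r_i+{\sum}'\psi_e(i)a(r_i),\qquad B_e={\sum}'X_{ei},$$
$$U_e={\sum}'\psi_e(i)^2(r_i^2-\sigma^2),\qquad Z_e=\tfrac12{\prod}'(1+tX_{ei})+\tfrac12{\prod}'(1-tX_{ei}).$$

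**Step 2.** Accept the level if
$${\max}'|r_i|\le2T,\qquad\max_eU_e\le M^{-1/4},\qquad\sum_eU_e\le M^{1/2},\qquad\sum_e(Z_e-1)\le H. \tag{11}$$

**Step 3.** If the level is rejected, use the default. Otherwise let $\ell_e$ be the point of $[Y_e-\Lambda,Y_e+\Lambda]$ nearest to $\min(A_e,A_e+B_e)-\lambda_j$.

The statistic $A_e$ is a one-step estimator with sample splitting, as in Bickel (1982). It can be biased upwards at rough signals. Adding $B_e$ makes the bias nonpositive, and the last test in (11) detects the signals for which this correction is often large.

### 4.2. The noise-free property

Call a probability *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in $f$. We always have $|\hat\theta_I-Y_I|\le2\Lambda$, so negligible events contribute $o(1)$ to the risk.

The event $\max|\epsilon_i|>T$ is negligible. We therefore replace $\epsilon_i$ by $\epsilon_i1\{|\epsilon_i|\le T\}$. For a polynomially bounded function and $|b|\le3T$, this changes the expectation at $\epsilon+b$ by $O(n^{-K})$ for every $K$. We omit errors of that size below.

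Let $\zeta_e=\sum_{i\in\mathcal P}\psi_e(i)\epsilon_i$. By the inequalities of Hoeffding and Bernstein, outside a negligible event,
$$|Y_I-\theta_I|\le\Lambda\ \text{ for all }I,\qquad|\zeta_e|\le1\ \text{ at all active levels}. \tag{12}$$
For the second assertion, note that $\zeta_e$ has variance at most $\sigma^2(\log n)^{-3}$ and summands bounded by $CTm^{-1/2}$.

On (12), a bound $\ell_e$ can fail only if its level is accepted and the event
$$V_e=\{\min(A_e,A_e+B_e)>\theta_e+\lambda_j\}$$
occurs.

Fix an active level. Every fixed power of $\log n$ is then $M^{o(1)}$, and $\|\psi_e\|_\infty\le CM^{-1/4}$. Condition on $\mathcal P$ and the errors on $\mathcal P$, with $\max|\zeta_e|\le1$. The vector $b=f-\tilde f$ is now fixed, $r_i=\epsilon_i+b_i$, and
$$A_e-\theta_e=\zeta_e+{\sum}'\psi_e(i)\{a(r_i)-b_i\}. \tag{13}$$
Put $\bar B_e=EB_e$ and $\bar U_e=\sum'\psi_e(i)^2b_i^2$. Call $b$ *tame* if
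$${\max}'|b_i|\le3T,\qquad\max_e\bar U_e\le2M^{-1/4},\qquad\sum_e\bar U_e\le2M^{1/2}.$$

If $\max'|b_i|>3T$, the level is rejected. Otherwise, apply Hoeffding's inequality with $\sum_i\psi_e(i)^4\le C/m$ and $\sum_i(\sum_e\psi_e(i)^2)^2\le CM/m$. Outside a negligible event,
$$\max_e|U_e-\bar U_e|\le\tfrac12M^{-1/4},\qquad\Big|\sum_e(U_e-\bar U_e)\Big|\le\tfrac12M^{1/2}. \tag{14}$$
Acceptance thus has negligible probability unless $b$ is tame.

**Lemma 6.** *For large $n$, uniformly over active levels and tame $b$, the following hold for $z\in[0,1]$, $0\le x\le\log n$ and $\eta\in\{\delta,1\}$:*
$$P(V_e)\le\exp\big\{-x\big(\lambda_j-2-(1-z)|\bar B_e|\big)+x^2(\bar\iota+z^2\bar w)/2\big\}, \tag{15}$$
$$\exp(-M^{o(1)}\bar U_e)\cosh(t\bar B_e)\le EZ_e\le\cosh(t\bar B_e), \tag{16}$$
$$Z_e>0,\qquad EZ_e^{1+\eta}\le(EZ_e)^{1+\eta}e^{\eta(1+\eta)t^2\bar w/2}. \tag{17}$$

*Proof.* On $[-4T,4T]$ the functions $a,h_\pm$ and their derivatives are bounded by $M^{o(1)}$. Consider the sum over $i\notin\mathcal P$ of the second moments of $\psi_e(i)a(r_i)+zX_{ei}$, or of $X_{ei}$. Replacing $r_i$ by $\epsilon_i$ changes either sum by at most
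$$M^{o(1)}{\sum}'\psi_e(i)^2|b_i|\le M^{o(1)}\bar U_e^{1/2}=o(1).$$
By (7) and (W2), the two sums stay below $\bar\iota+z^2\bar w$ and $\bar w$, respectively, by a fixed margin. Each of the random variables involved is at most $M^{-1/4+o(1)}$ in modulus.

The event $V_e$ implies $A_e+zB_e-\theta_e>\lambda_j$. By (6) and (13), the mean of the left side is at most $2+(1-z)|\bar B_e|$. Chernoff's bound gives (15).

The factors $1\pm tX_{ei}$ are positive. The two products in $Z_e$ have means $\prod'(1\pm tEX_{ei})$, and $|EX_{ei}|\le M^{o(1)}|\psi_e(i)b_i|$. The inequalities $e^{u-u^2}\le1+u\le e^u$ for small $|u|$ give (16).

Divided by its mean, each product has the form $\prod'(1+W_i)$. The $W_i$ are independent, centered and uniformly $o(1)$, with $\sum'EW_i^2\le(1+o(1))t^2\sum'EX_{ei}^2$. Taylor's formula gives
$$E(1+W_i)^{1+\eta}\le1+(\tfrac12+o(1))\eta(1+\eta)EW_i^2.$$
This proves (17) for each product. Minkowski's inequality gives it for their average. □

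**Lemma 7.** *The estimator is noise-free.*

*Proof.* Let $b$ be tame. Put $\mathcal E_0=\{e:|\bar B_e|\le1\}$, and let $\mathcal E_1$ consist of the other indices of the level. Taking $z=0$ and $x=\lambda_j/\bar\iota$ in (15), and using (10), gives
$$\sum_{\mathcal E_0}P(V_e)\le M^{-2\delta+o(1)}. \tag{18}$$
The indices split into at most $2S$ classes within which the $Z_e$ are independent. Hence (16) and (17) give
$$E\sum_{\mathcal E_0}(Z_e-1)\ge-M^{1/2+o(1)},\qquad\operatorname{Var}\sum_{\mathcal E_0}Z_e\le H^2M^{-2\delta+o(1)}. \tag{19}$$

For $e\in\mathcal E_1$, put $c_e=\min(EZ_e,M^{1/2})$, and let $D=\sum_{\mathcal E_1}c_e$. For large $n$, (16) gives $EZ_e\ge e^{t|\bar B_e|}/3$ and $c_e\ge4$.

Apply (15) with $(z,x)=(\frac12,2t)$ and with $(z,x)=(1,t)$. By (10) and the identity $t^2(\bar w+2\bar\iota)=\frac12\log M$, the two bounds are
$$P(V_e)\le e^{t|\bar B_e|}M^{-3\delta+o(1)}/H,\qquad P(V_e)\le M^{1/2}M^{-\delta+o(1)}/H.$$
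Therefore
$$\sum_{\mathcal E_1}P(V_e)\le M^{-\delta+o(1)}D/H.$$
If $D\le12H$, this and (18) bound the probability of any $V_e$ by $M^{-\delta+o(1)}$.

If $D>12H$, we show that the level is rejected with high probability. Let $Z_e'=c_eZ_e/EZ_e\le Z_e$. For independent centered variables, the von Bahr–Esseen inequality [3] states that $E|\sum W_i|^{1+\delta}\le2\sum E|W_i|^{1+\delta}$. Apply it within each class, using (17) and $t^2\bar w\le\frac12\log M$:
$$E\Big|\sum_{\mathcal E_1}Z_e'-D\Big|^{1+\delta}\le CD\big(M^{1/2}e^{(1+\delta)t^2\bar w/2}\big)^\delta\le CD\big(HM^{-3\delta/4}\big)^\delta.$$
Since $|\mathcal E_1|\le D/4$, it follows that with probability $1-O(M^{-3\delta^2/4})$,
$$\sum_{\mathcal E_1}(Z_e-1)\ge D/2-D/4>3H.$$
By (19) and Chebyshev's inequality, $\sum_{\mathcal E_0}(Z_e-1)\ge-H$ with probability at least $1-M^{-2\delta+o(1)}$. When both events occur, the last test in (11) fails.

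In all cases, the probability that the level is accepted and some $V_e$ occurs is $O(M^{-c})$ for a fixed $c>0$, uniformly in $f$. The sum of these bounds over active levels tends to zero. □

### 4.3. The risk

**Proof of Theorem 1.** Let $\theta\in\Theta$ and work on (12). Every coefficient has squared error at most $9\Lambda^2$. If both of its bounds are valid, the squared error is at most $\min(\theta_I^2,4\Lambda^2)$. In particular, the levels with $j<\log_2N-\sqrt L$ contribute $o(N)$.

Consider an active level with $j\ge\log_2N-\sqrt L$. By (W1) and (4), the part of $f$ at a level $j'$ has sup norm $O(2^{-j'(\nu-1/p)})$. Thus $f$ is bounded. The coefficients of $(\log n)^3y1_{\mathcal P}$ have means $\theta_I$. By Hoeffding's inequality they are all within $(\log n)^C$ of their means outside a negligible event. Hence
$$\|b\|_\infty^2\le(\log n)^C/m+CM^{-2\nu+2/p}=o(M^{-1/2}),$$
and $b$ is tame.

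Since $Ea'=1$ and $Eh_\pm'=0$, Taylor's formula gives
$$|\bar B_e|+|E(A_e-\theta_e-\zeta_e)|\le Cm^{1/2}\|b\|_\infty^2\le(\log n)^Cm^{-1/2}+N^{-\nu+2/p+o(1)}. \tag{20}$$
For the last term we used that $m^{1/2}M^{-2\nu+2/p}$ decreases with $j$. The bound is $o(1)$, so $\mathcal E_1$ is empty. By (18), the expected number of invalid bounds over all these levels is $o(1)$. They contribute $o(\Lambda^2)$ to the risk.

By Lemma 4, the coefficients with valid bounds at levels $j>\log_2N+\sqrt L$ contribute at most $C\Lambda^2NL2^{-c\sqrt L}=o(N)$.

There remain the levels with $|j-\log_2N|\le\sqrt L$. Here $M=N^{1+o(1)}$ and $m=N^{2\nu+o(1)}$, so these levels are active. By (14), the first three tests in (11) pass outside a negligible event. Since $\nu-2/p>1/4$, (16) and (20) give $E\sum_e(Z_e-1)\le M^{1/2}$ for large $n$. By (19), the last test fails with probability at most $M^{-2\delta+o(1)}$. Rejections therefore contribute $o(N)$.

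Suppose the level is accepted and both bounds for $I$ are valid. Choose the sign $e$ with $\theta_e\ge0$. Then
$$|\hat\theta_I-\theta_I|\le\min\{|\theta_I|,\ \lambda_j+|A_e-\theta_e|+|B_e|\}.$$
By (20) and the proof of Lemma 6, $A_e-\theta_e$ and $B_e$ have bounded conditional second moments. The expected square of the right side is thus at most $\min\{\theta_I^2,(\lambda_j+C)^2\}$.

On these levels $(\lambda_j+C)^2=(1+o(1))2\tau'L$. Summation gives $\mathcal M(\hat\theta)\le(1+o(1))R_n^*(\tau')+o(N)$, and $R_n^*(\tau')\asymp NL$. Lemma 7 completes the proof. □

## 5. Discussion

### 5.1. Soft thresholding

Suppose that soft thresholding with deterministic level-dependent thresholds is noise-free, and take $f=0$. A level with $2^j\asymp N$ contains at least $2^j/S$ independent coefficients. After truncation, the usual moderate deviation estimate [19] shows that each exceeds $\sigma\sqrt{2cL}$ with probability $N^{-c+o(1)}$. The thresholds at such levels must therefore be at least $(1-o(1))\sigma\sqrt{2L}$.

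Evaluating the risk at a vector $\theta^0$ as in Theorem 4 then gives $\mathcal M(\hat\theta)\ge(1-o(1))R_n^*(\sigma^2)$. By comparison, $\tau<\sigma^2$ for every non-Gaussian $F$, since $\iota=\sigma^2$ characterizes the normal law.

### 5.2. The transition

Both terms of (5) occur for smooth densities. Let $\epsilon=X-1+\varsigma Z$, with $X$ standard exponential and $Z$ an independent standard normal. Assumption (a) holds. The score is concave, because the normal hazard rate is convex. Taking $\phi=\iota s$ shows that $v_+=\iota$.

If $X'$ is an independent copy of $X$, then $E\epsilon\phi=\varsigma^2E\phi'+E\phi(\epsilon+X')$ for $\phi\in\Phi$. As in Lemma 2, this gives $v_-=\sigma^2$. For the Haar basis,
$$\tau=\max\{\iota,(\sigma^2+3\iota)/8\}.$$
Fisher efficiency is attainable exactly when $\sigma^2\le5\iota$. This holds for large $\varsigma$ and fails for small $\varsigma$.

### 5.3. The unconstrained minimax risk

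Take exponential noise, the Haar basis and $p=\infty$. A signal in $\Theta$ oscillates by $O(2^{-j\nu})$ on dyadic blocks of length $m_j$. Suitably shifted block minima estimate it with squared error $O(2^{-2j\nu}+m_j^{-2})$ per observation. The best choice of $j$ gives $n^{-2\nu/(\nu+1)}$. By Theorem 2, a noise-free estimator cannot improve on the order $(\log n/n)^{2\nu/(2\nu+1)}$.

This loss comes from requiring (2) for all signals, as is done in [7, 21]. The part of our lower bound involving only $\iota$ uses no signal outside $\Theta$.

### 5.4. Remaining cases

We have not proved that $\tau$ is sharp for every $F$. For Weibull noise of shape in $(1,2]$, for example, Theorems 1 and 3 give the order of the risk but not its constant. The lower bounds use only $\nu>1/p$. We do not know whether the upper bound holds when $1/p<\nu\le1/4+2/p$, or when $F$ is unknown.

## 6. Appendix

**Proof of Lemma 3.** By reflection it suffices to treat the plus sign. If $w_+=0$, take $\mu_+=0$; so assume $w_+>0$. Inner products and norms are those of $L^2(F)$, and $x$ denotes the identity function.

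Put $g_b=g(\cdot-b)/g$. By (a), $b\mapsto g_b$ is a $C^2$ curve in $L^2(F)$ with derivative $s$ at zero. Thus
$$k_b=b^{-2}(g_b-1-bs)$$
extends continuously to $b=0$. Each $k_b$ is orthogonal to $1$ and $x$.

Let $\mathcal C$ be the closure of the convex cone of all $u_\mu=\int(g_b-1)\,d\mu$, with $\mu$ finite, positive and compactly supported. It contains $\pm s$, as limits of $(g_b-1)/|b|$. Hence it contains every $k_b$. Since $\langle x,u_\mu\rangle=\int b\,d\mu$, it is enough to find $u^*\in\mathcal C$ with
$$u^*\perp s,\qquad\langle x,u^*\rangle=-w_+,\qquad\|u^*\|^2\le w_+. \tag{21}$$

Let $\mathcal H=\{1,s\}^\perp$, and let $\mathcal X$ be its intersection with $C_c^\infty+\operatorname{span}(1,x,x^2)$. The map $h\mapsto h^\circ=h-Eh-\langle h,s\rangle x$ is a continuous projection onto $\mathcal H$. It sends $C_c^\infty$ into $\mathcal X$, so $\mathcal X$ is dense in $\mathcal H$.

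For $h\in\mathcal X$ define
$$\Gamma h(b)=b^{-2}Eh(\epsilon+b)=\langle h,k_b\rangle.$$
This is a continuous function on $\mathbb R\cup\{\infty\}$, whose value at $\infty$ is the coefficient of $x^2$ in $h$. If $\Gamma h\le0$, then $x+h$ is admissible for $v_+$, so $\|x+h\|^2\ge v_+$. Also $\Gamma(\sigma^2-x^2)=-1$, so the constraint is strictly feasible.

For a convex program with finite value and a strictly feasible cone constraint, the value is the infimum of the Lagrangian for some positive multiplier [17, Section 8.3]. Here the multiplier is a finite positive measure $\varpi$ on $\mathbb R\cup\{\infty\}$, and
$$\|x+h\|^2+2\int\Gamma h\,d\varpi\ge v_+\qquad\forall h\in\mathcal X. \tag{22}$$
Applying (22) to $\pm h$ shows that $h\mapsto\int\Gamma h\,d\varpi$ is bounded on the unit ball. It therefore equals $\langle h,u\rangle$ for some $u\in\mathcal H$.

Let $h$ tend to $\iota s-x-u\in\mathcal H$ in (22). We obtain
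$$-2\langle x,u\rangle-\|u\|^2\ge w_+.$$
Hence $\langle x,u\rangle<0$ and $\langle x,u\rangle^2\ge w_+\|u\|^2$. The vector $u^*=w_+u/|\langle x,u\rangle|$ satisfies (21).

It remains to show that $u\in\mathcal C$. Put $\tilde u=u-\langle x,u\rangle s$. For $h\in C_c^\infty$,
$$\langle h,\tilde u\rangle=\langle h^\circ,u\rangle=\int\Gamma h^\circ\,d\varpi=\int_{\mathbb R}\langle h,k_b\rangle\,d\varpi(b).$$
The $k_b$ are bounded in $L^1(F)$, so $\tilde u=\int_{\mathbb R}k_b\,d\varpi$ in $L^1(F)$. It follows that the nonnegative function $\int_{|b|>1}b^{-2}g_b\,d\varpi$ belongs to $L^2(F)$. Dominated convergence now gives
$$\int_{|b|\le K}k_b\,d\varpi\to\tilde u\quad\text{in }L^2(F)\text{ as }K\to\infty.$$
Thus $\tilde u\in\mathcal C$. Since $\pm s\in\mathcal C$, also $u\in\mathcal C$. □

**Proof of Lemma 5.** We have $\max\eta_i\le N^{-\nu+o(1)}$ and $\sum\eta_i^2=x^2=O(L)$. The first assertion follows from
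$$1+\chi^2(P_I'',P_I')=\prod_i(1+\eta_i^2Eu_\pm^2)\le\exp\{x^2(Q_0+o(1))\}.$$

For a site of sign $\pm$ with $\eta_i=\eta$, let $\mathcal L_\eta$ be the corresponding factor of $dP_I''/dP_I$. Put $W_\eta=\sqrt{\mathcal L_\eta}-1$ and $\Delta_\pm=u_\pm\mp\alpha s$. We claim that there is $r>2$ such that, for every $\varepsilon\in(0,1)$, as $\eta\downarrow0$,
$$W_\eta/\eta\to\Delta_\pm/2\text{ in }L^2(F),\quad EW_\eta=-\tfrac18\eta^2E\Delta_\pm^2+o(\eta^2),\quad P(W_\eta<-\varepsilon)=O(\eta^r). \tag{23}$$

In (i), $\mathcal L_\eta=1+\eta u_\pm$, and $u_\pm$ is bounded below. In (ii), with $g_b$ as above,
$$\mathcal L_\eta=(1-\eta\mu_\pm(\mathbb R))g_{\mp\alpha\eta}+\eta\int g_{b\mp\alpha\eta}\,d\mu_\pm(b),$$
and (a) gives $(\mathcal L_\eta-1)/\eta\to\Delta_\pm$ in $L^3(F)$. In both situations $E\mathcal L_\eta=1$, so $EW_\eta=-EW_\eta^2/2$, and (23) follows.

In (iii), the first two statements follow from differentiability in quadratic mean, which holds for a location family with an absolutely continuous density and finite Fisher information [15, Section 12.2]. For the third, $g^{1/r}$ has derivative $-sg^{1/r}/r\in L^r(dx)$. Hence
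$$E|\mathcal L_\eta^{1/r}-1|^r\le\int|g^{1/r}(y\pm\eta)-g^{1/r}(y)|^r\,dy=O(\eta^r),$$
and Markov's inequality applies.

Write $W_i$ for the variable at site $i$. Since $\sum\eta_i^r\to0$, we have $\min W_i\ge-\varepsilon$ with probability tending to one. On that event,
$$\log\frac{dP_I''}{dP_I}=2\sum_i\log(1+W_i)\ge2\sum_iW_i-\frac1{1-\varepsilon}\sum_iW_i^2.$$
By (23), $2\sum W_i$ has mean $-x^2Q_1/4+o(L)$ and variance $O(L)$. Also $(W_\eta/\eta)^2\to\Delta_\pm^2/4$ in $L^1(F)$. The weights $\eta_i^2/L$ have bounded sum and vanishing maximum, so the weak law of large numbers gives $\sum W_i^2=x^2Q_1/4+o_P(L)$. Choosing $\varepsilon$ small proves the second assertion. □

## References

[1] Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.* **31**, 110–151.

[2] Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164–2193.

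[3] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

[4] Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477–501.

[5] Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

[6] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[7] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[8] Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

[9] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[10] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

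[11] Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

[12] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**, 1970–2002.

[13] Kiefer, J. (1952). On minimum variance estimators. *Ann. Math. Statist.* **23**, 627–629.

[14] Le Cam, L. On the variance of estimates with prescribed expectations. Technical report, University of California, Berkeley.

[15] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

[16] Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

[17] Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.

[18] Neumann, M. H. and Spokoiny, V. G. (1995). On the efficiency of wavelet estimators under arbitrary error distributions. *Math. Methods Statist.* **4**, 137–166.

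[19] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

[20] Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker.

[21] Wu, Y. (1999). Wavelet estimation for nonparametric regression: beyond Gaussian noise II. Technical Report 99-03, Department of Statistics, Purdue University.
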